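\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Knl}{\mathfrak{K}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[The Curse of Dimensionality Lies in the Inputs]{Discrete-Time Nonparametric Adaptive Tracking with Matched Uncertainty:\\ the Curse of Dimensionality Lies in the Inputs}
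\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper identifies the dimension that causes the curse of dimensionality in nonparametric adaptive tracking. We consider a known, stabilizable, discrete-time linear plant with $n$ measured states and $m$ inputs, subject to a bounded Lipschitz matched uncertainty and a small matched disturbance. The complexity is the worst-case number of steps at which the tracking error exceeds $\epsilon\le 1/2$, minimized over all deterministic controllers. We hold fixed $\epsilon$, the positive disturbance level, and bounds on the Riccati matrix and on the size of the maneuver set. When the inputs are scaled so that the optimal $H^\infty$ gain is one in every direction, there is a sharp threshold. For a Lipschitz constant below one, the complexity is bounded independently of $n$ and $m$. For a Lipschitz constant above one, it is
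\[
e^{\Theta(m)}\qquad\text{as } m\to\infty
\]
for every plant, however large $n$ is, and even if the maneuver is a single point. For anisotropic uncertainty, the exponent is at most of the order of the number of input directions that lack a small-gain margin. A corresponding lower bound holds for fleets of single-input plants. If the uncertainty has a Lipschitz derivative, the exponential cost is additive and independent of $\epsilon$, and all further accuracy is obtained from kernel centers on the maneuver set.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Motivation}
Wang et al.\ \cite{wang} ask how much work a nonparametric adaptive controller must do to reach a tracking error $\epsilon$. They observe that covering a ball in $\RR^n$ with kernel centers leads to $N\sim\epsilon^{-n/s}$ centers for uncertainty of smoothness $s$. They propose to place the centers on an $\ell$-dimensional manifold $\calM$ that carries the reference, and they obtain $N\sim\epsilon^{-\ell/\bar s}$ for a reduced smoothness $\bar s$.

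This leaves three matters unsettled. The count $\epsilon^{-n/s}$ comes from the error bound of one method, so it does not show that the control problem itself is hard. The improved count assumes that the uncertainty lies in the maneuver space $\calK_\calM$, whose members are determined everywhere by their values on $\calM$; a physical load has no reason to have this property. Finally, the state must first reach $\calM$. The conclusions of \cite{wang} name this transient, and the addition and deletion of centers along it, as open problems.

We address all three for the discrete-time counterpart of the model problem in \cite{wang}. Some limit on the rate of feedback is needed for the question to have content, since in continuous time unlimited gain suppresses a bounded matched uncertainty without any learning.

\subsection{The Problem Statement}
The plant and the reference are
\begin{equation}\label{eq:plant}
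x_{t+1}=Ax_t+B\big(u_t+f(x_t)+\gamma_t\big),\qquad x^r_{t+1}=Ax^r_t+Br_t ,
\end{equation}
with $x_t\in\XX\triangleq\RR^n$ and $u_t\in\UU\triangleq\RR^m$. The pair $(A,B)$ is known and stabilizable, and $B$ has full column rank. The disturbance satisfies $|\gamma_t|\le\delta$. The reference stays in a known compact set $\calM$, which is assumed to carry at least one reference. The tracking error is $e_t\triangleq x_t-x^r_t$.

Let $x^TPx$ be the least value of $\sum_{t\ge0}|x_t|^2$ over the trajectories of $x_{t+1}=Ax_t+Bu_t$ that start at $x$. Throughout the paper,
\begin{equation}\label{eq:normal}
I\preceq P\preceq\kappa I,\qquad B^TPB=I .
\end{equation}
The second condition is only a choice of input coordinates. The constants in our bounds depend on the plant only through $\kappa$, and ``independent of $n$'' always means for fixed $\kappa$. For instance, if $\|A\|<1$ one can take $\kappa=1/(1-\|A\|^2)$ for every $B$.

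The functional uncertainty class is
\[
\calC_S\triangleq\{f=Sg \mid g:\XX\to\UU,\ \sup|g|\le1,\ \Lip g\le1\},
\]
where $S=\diag(L_1,\dots,L_m)$ and $L_1\ge\dots\ge L_m\ge L_{m+1}\triangleq0$. We call the $L_i$ the \emph{loop gains}. Suppose that, in the original input coordinates, $f$ is only known to have supremum and Lipschitz constant at most $L_f$. Then the $L_i^2$ are the eigenvalues of $L_f^2B^TPB$. The classical small-gain condition is $L_1<1$; see Section \ref{sec:energy}.

A \emph{controller} is any sequence of Borel maps $(x_0,\dots,x_t)\mapsto u_t$. It may depend on the plant, the class and the entire reference. Its memory, computation and inputs are unrestricted. We define
\[
\comp(\epsilon,\delta)\triangleq\inf_{\text{controllers}}\ \sup\ \#\{t\ge0 \mid |e_t|>\epsilon\},
\]
where the supremum is over $f\in\calC_S$, references in $\calM$, disturbances, and $|e_0|\le1$. A finite count implies $\limsup_t|e_t|\le\epsilon$. Each step reveals one noisy value of $f$, so a lower bound on the count also bounds from below the number of samples that pass before tracking is achieved. Our question is the following.

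\begin{center}
\parbox{3.6in}{\textit{When does the complexity of adaptive tracking grow exponentially, and in which dimension?}}
\end{center}

\begin{example}[A fleet with unknown interactions]\label{ex:fleet}
We call $(A,B)$ a \emph{fleet} if it is block diagonal with single-input blocks $(A_i,b_i)$, the $i$th input driving the $i$th block. The uncertainty may couple all members. Before normalization, the loop gain of member $i$ is $L_f(b_i^TP_ib_i)^{1/2}$. If a member is a shift register of length $k$, then $P_i=\diag(k,\dots,1)$ and its loop gain is $L_f\sqrt k$. The threshold found below for a fleet of such members is $L_f=k^{-1/2}$, although the gain from the input to the state over one step is only one.
\end{example}

\subsection{The Contributions}
In this summary, $\kappa$, the accuracy, a small positive disturbance level, and bounds on $L_1$ and on the size of $\calM$ are fixed unless stated otherwise.
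\begin{enumerate}
\item \emph{The state dimension causes no curse.} If all but $d$ loop gains are at most $\theta<1$, a controller that adds and deletes centers along the trajectory has complexity at most $e^{C(d+1)}$. The constant is independent of $n$ and $m$ (Theorem \ref{th:upper}).
\item \emph{The exponential cost is paid once.} Suppose also that $Df$ is Lipschitz. Then the exponential term is additive and independent of $\epsilon$, and the kernel centers need only approximate $f$ on $\calM$. The hypothesis $f\in\calK_\calM$ is not needed (Theorem \ref{th:once}).
\item \emph{The input dimension causes a curse that no controller avoids.} If the geometric mean of the loop gains is at least $\bar L>1$ and $m$ is large, every controller has error above $1/2$ at $e^{cm}$ steps. This holds for every plant, every bounded reference, and every disturbance level $\delta>0$. The hard uncertainty is smooth, with dimension-free bounds on all derivatives (Theorem \ref{th:lower}).
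\end{enumerate}
For equal loop gains these results give the dichotomy in the abstract (Corollary \ref{cor:iso}). For fleets, the exponent is of the order of the number of members with loop gain above one, provided the gains stay away from one. For other plants with unequal gains, our bounds locate the critical gain only within a factor $\sqrt\kappa$ (Corollary \ref{cor:aniso}).

\subsection{Relevant Research and Literature}
Boffi, Tu and Slotine \cite{boffi} obtain polynomial bounds on the number of random features when a kernel norm of $f$ is bounded. Our classes bound $f$ and its derivatives instead, so there is no conflict with Theorem \ref{th:lower}. Nearly dimension-free bounds for structured parametric uncertainty in discrete time appear in \cite{boveiri}. Counting the steps at which a specification fails follows Ho et al.\ \cite{ho}.

The closest precedent for separating states from inputs is the work of Perdomo et al.\ \cite{perdomo} on linear quadratic control. Their regret bounds do not involve the ambient state dimension, while a polynomial dependence on the input dimension is necessary. Chen and Hazan \cite{chen} use fresh orthogonal directions to force an exponentially large cost on unknown linear plants. That argument lasts for a number of steps of the order of the dimension, whereas here the duration itself is exponential.

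Xie and Guo \cite{xie} found the critical Lipschitz constant for stabilizing the scalar system $x_{t+1}=f(x_t)+u_t+w_t$, and Liu \cite{liu} treats the fully actuated vector case. These papers ask whether the state can be kept bounded when $f$ is unbounded. We borrow the nearest neighbor estimate of \cite{xie}. For unstructured dynamic uncertainty, nonlinear controllers are known not to improve on the small-gain margin \cite{poolla}. Our uncertainty is static and can be learned, so the issue is how long learning takes. Kharitenko and Scherer \cite{ks} showed that a multiplier test for a fixed linear loop becomes exact in high dimension. Theorem \ref{th:lower} is a statement of that kind about all controllers.

The upper bounds use the $H^\infty$ property of the gradient law \cite{hassibi}, deadzone projection \cite{goodwin}, and regressors evaluated on the reference \cite{sadegh}. The lower bound uses a resisting oracle \cite{ny} built from a chain of ridge functions, as in \cite{carmon}. Its new ingredients are an approximate Gram--Schmidt process that can run for exponentially many steps, and a determinant inequality that recovers the exact $H^\infty$ gain of an underactuated plant.

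\section{Background}
\subsection{Symbols and Notation}
We write $|\cdot|$ for the Euclidean norm, $|x|_P^2\triangleq x^TPx$, $\|\cdot\|$ for the norm of a linear or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. Given $d\in\{0,\dots,m\}$, we split $v\in\UU$ as $v=v^++v^-$, where $v^+$ retains the first $d$ coordinates. Constants $c,C>0$ may change from one statement to the next.

\subsection{Point Sets and Distances}\label{sec:points}
An $h$-net of a set is a subset that comes within distance $h$ of each of its points. The least size of an $h$-net of $\calM$ is $\calN(\calM,h)$. We use the following standard facts \cite{vershynin,cover}.
\begin{enumerate}
\item[(F1)] A ball of radius $D\ge h$ in $\RR^d$ has an $h$-net of at most $(3D/h)^d$ points.
\item[(F2)] If $v,v'$ are independent and uniform in the unit ball of $\RR^m$, then $|\ip{v}{v'}|>\zeta$ with probability at most $2e^{-m\zeta^2/2}$.
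\item[(F3)] (Maurey's lemma.) If a set lies in the Euclidean ball of radius $R$, each point of its convex hull is within $R/\sqrt j$ of an average of $j$ of its points, repetitions allowed.
\item[(F4)] A bounded random vector in $\RR^N$ with density at most $p$ satisfies $(2\pi e)^N\det\operatorname{Cov}\ge p^{-2}$. This is the maximum entropy property of the Gaussian.
\end{enumerate}

\subsection{The Energy Identity}\label{sec:energy}
Bellman's equation reads $|x|_P^2=|x|^2+\min_u|Ax+Bu|_P^2$. By \eqref{eq:normal} the minimizer is $u=Kx$ with $K\triangleq-B^TPA$. Hence $A_c\triangleq A+BK$ satisfies $B^TPA_c=0$ and $A_c^TPA_c=P-I$, and
\begin{equation}\label{eq:energy}
|A_cx+Bw|_P^2=|x|_P^2-|x|^2+|w|^2\le(1-1/\kappa)|x|_P^2+|w|^2 .
\end{equation}
It follows that $P=\sum_{j\ge0}(A_c^T)^jA_c^j$. Also $\|B^TP\|^2\le\kappa$.

Our controllers have the form $u_t=r_t+Ke_t-\hat f_t$, so that
\begin{equation}\label{eq:error}
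e_{t+1}=A_ce_t+Bw_t,\qquad w_t\triangleq f(x_t)+\gamma_t-\hat f_t=B^TPe_{t+1}.
\end{equation}
Thus $w_t$ and $f(x_t)+\gamma_t$ are known at time $t+1$. By \eqref{eq:energy}, the map $w\mapsto e$ is an isometry of $\ell^2$ when $e_0=0$. By the definition of $P$, no controller responds to an unforeseen impulse with less energy. So the optimal $H^\infty$ gain is one in every input direction.

\section{Trajectory-Driven Centers and Upper Bounds}
In this section we fix $L\ge1$ and $\theta\in(0,1)$, and assume that
\begin{equation}\label{eq:gap}
L_1\le L,\qquad L_{d+1}\le\theta .
\end{equation}
The component $f^-$ then cannot destabilize the loop, and it is learned only on $\calM$. The component $f^+$ is learned wherever the state goes. The state cannot go to many places, because it obeys a contracting system driven by the reference and by the $d$-dimensional signal $w^+$.

\subsection{A Bound for Lipschitz Uncertainty}
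The controller has parameters $h,h_0,\alpha>0$ and positive integers $H,k$. Let $\Xi$ be a smallest $h_0$-net of $\calM$, and let $p_t\in\Xi$ be a point nearest to $x_t^r$. The controller keeps a table of vectors $\hat g(p)=\hat g(p)^-$, $p\in\Xi$, initially zero. It also keeps a list of centers with attached values, initially empty. The estimate $\hat f_t$ is $\hat g(p_t)$ plus the value attached to a center nearest to $x_t$, if there is one. After observing $x_{t+1}$, the controller does the following.
\begin{enumerate}
\item \emph{Addition.} Call $t$ \emph{novel} if no center is within distance $h$ of $x_t$. If $t$ is novel, and this controller ran the preceding $H$ steps within the current epoch, store the center $x_t$ with the value $(f(x_t)+\gamma_t)^+$.
\item \emph{Update.} If $|e_{t+1}|_P>\epsilon$, replace $\hat g(p_t)$ by the projection of $\hat g(p_t)+\alpha w_t^-$ onto the unit ball.
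\item \emph{Deletion.} After every $k$th update, delete all centers and begin a new epoch.
\end{enumerate}

\begin{theorem}\label{th:upper}
Assume \eqref{eq:gap}. There are $c,C>0$, depending only on $\kappa,L,\theta$, such that the following holds. For $\epsilon\in(0,1]$, $\delta\le c\epsilon$ and $N_0\triangleq\calN(\calM,c\epsilon)$, the controller above with suitable parameters gives
\[
\log\comp(\epsilon,\delta)\le C\log\frac2\epsilon\,\Big((d+1)\log\frac2\epsilon+\log N_0\Big).
\]
If $d=0$, no centers are needed and $\comp(\epsilon,\delta)\le CN_0\epsilon^{-2}$.
\end{theorem}

\begin{proof}
Put $D\triangleq2L+3$, $q\triangleq(1-(1-\theta^2)/\kappa)^{1/2}$, $\mu\triangleq(1-\theta)/(1+\theta)$ and $\Delta\triangleq\mu\epsilon^2/(2\kappa)$. Let $h=c_1\epsilon$, where $c_1\le(1-\theta)/2$ is so small that
\[
\Big(\frac{8}{1-\theta}+(L+2)^2\Big)h^2\le\Delta .
\]
Let $h_0=c\epsilon\triangleq(1-q)h/12$, and let $H$ be the least positive integer with $q^H\sqrt\kappa D\le h_0$. Finally, set
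\[
N_1\triangleq N_0^{H+1}(3D/h_0)^{dH},\qquad k\triangleq\lceil2D^2(N_1+H)/\Delta\rceil,\qquad\alpha\triangleq h_0/(kD).
\]
We always have $|w_t|\le D$, so $|e_t|_P^2\le\kappa D^2$ by \eqref{eq:energy}.

For later use we allow \emph{interruptions}. During an interruption the memory of the controller is frozen, and another estimate with $|w_t|\le D$ is applied. On an arbitrary finite horizon, let $U$ be the number of updates and $J$ the number of interruptions.

\emph{Step 1: each epoch stores at most $N_1$ centers.} Let $\bar g$ be the table at the start of the epoch. During the epoch each entry moves by at most $k\alpha D=h_0$. Fix an $h_0$-net of the ball of radius $D$ in $\RR^d$ as in (F1), and let $z_s$ be a point of it nearest to $w_s^+$. Define
\[
\Psi_s(e)\triangleq A_ce+B\big(f^-(p_s+e)-\bar g(p_s)+z_s\big).
\]
Since $\Lip f^-\le\theta$, identity \eqref{eq:energy} shows that $\Psi_s$ is a $q$-contraction for $|\cdot|_P$.

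Suppose a center is stored at time $t$. For $t-H\le s<t$ we have $|e_{s+1}-\Psi_s(e_s)|_P\le4h_0$. The four errors come from $x_s^r-p_s$, the motion of the table, $\gamma_s^-$, and $w_s^+-z_s$. Therefore
\[
\big|x_t-p_t-\Psi_{t-1}\circ\dots\circ\Psi_{t-H}(0)\big|\le h_0+q^H\sqrt\kappa D+\frac{4h_0}{1-q}\le\frac h2 .
\]
The point subtracted from $x_t$ depends only on the label $(p_{t-H},\dots,p_t,z_{t-H},\dots,z_{t-1})$. There are at most $N_1$ labels. Centers of one epoch are more than $h$ apart, so their labels differ.

A novel step that stores no center is among the first $H$ steps of an epoch or the first $H$ steps after an interruption. So the number of novel steps is at most
\begin{equation}\label{eq:novel}
(1+U/k)(N_1+H)+HJ .
\end{equation}

\emph{Step 2: a Lyapunov function.} With $\hat g_t$ the table at time $t$, define
\[
V_t\triangleq\max\{|e_t|_P^2,\epsilon^2\}+\alpha^{-1}\sum_{p\in\Xi}|f^-(p)-\hat g_t(p)|^2 .
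\]
Then $V_0\le\kappa D^2+N_0/\alpha$. An interruption raises $V$ by at most $\kappa D^2$. A step of the controller without an update does not raise it.

At an update, write $\tilde g\triangleq f^-(p_t)-\hat g_t(p_t)$ and $\nu\triangleq w_t^--\tilde g$. Then $|\nu|\le\theta|e_t|+2h$, so $|\nu|^2\le\theta|e_t|^2+4h^2/(1-\theta)$ by convexity. Using $\alpha\le(1-\theta)/2$, we get
\begin{align*}
|w_t^-|^2+\alpha^{-1}\big(|\tilde g-\alpha w_t^-|^2-|\tilde g|^2\big)
&=2\ip{\nu}{w_t^-}-(1-\alpha)|w_t^-|^2\\
&\le\frac{|\nu|^2}{1-\alpha}\le(1-\mu)|e_t|^2+\frac{8h^2}{1-\theta}.
\end{align*}
The projection does not increase the table error, because $|f^-|\le1$. Hence \eqref{eq:energy} gives
\[
V_{t+1}-V_t\le-\max\{\epsilon^2-|e_t|_P^2,0\}-\mu|e_t|^2+\frac{8h^2}{1-\theta}+|w_t^+|^2 .
\]
The first two terms sum to at most $-\mu\epsilon^2/\kappa=-2\Delta$. If $t$ is not novel, then $|w_t^+|\le(L+2)h$. So an update changes $V$ by at most $-\Delta$ if it is not novel, and by at most $-\Delta+D^2$ if it is.

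Summing and using \eqref{eq:novel},
\[
\Delta U\le N_0/\alpha+\kappa D^2(J+1)+D^2\big((1+U/k)(N_1+H)+HJ\big).
\]
By the choice of $k$, the term in $U$ on the right is at most $\Delta U/2$. Thus
\begin{equation}\label{eq:U}
U\le C\epsilon^{-5}N_0(N_1+H)+C\epsilon^{-2}HJ .
\end{equation}
When $J=0$, at most $U+1$ times have $|e_t|>\epsilon$. Since $H\le C\log(2/\epsilon)$, the first claim follows. If $d=0$, then $w^+=0$, and Step 2 alone with $\alpha=(1-\theta)/2$ gives $\Delta U\le V_0$.
\end{proof}

\subsection{Refined Bounds from Centers on the Maneuver Set}
Let $\Knl$ be an operator-valued kernel with $\|\Knl(x,x)\|\le1$ on $\calM$. Let $\calK_N$ be the subspace of its native space spanned by the kernel sections at $N$ centers in $\calM$. The next theorem runs the previous controller at a fixed accuracy and leaves the rest to $\calK_N$.

\begin{theorem}\label{th:once}
Assume \eqref{eq:gap} and fix $L'>0$. There are $c,\epsilon_1>0$ depending only on $\kappa,L,\theta,L'$, and $C$ depending also on $\calN(\calM,c)$, such that the following holds. For each $\epsilon\le\epsilon_1$ there is a controller that stores one element of $\calK_N$, at most $C$ vectors and gain matrices, and at most $C^{d+1}$ further centers at any time. Suppose that $\delta\le c\epsilon$, $|e_0|\le1$, $f\in\calC_S$, $\Lip Df\le L'$, and
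\[
\sup_{x\in\calM}|f(x)-f_N(x)|\le c\epsilon\quad\text{for some } f_N\in\calK_N .
\]
Then, for every reference in $\calM$,
\[
\#\{t\mid|e_t|>\epsilon\}\le C^{d+1}+C\big(1+\|f_N\|_{\calK_N}^2+\|S\|_F^2\big)\,\epsilon^{-2}\log\frac2\epsilon .
\]
\end{theorem}

\begin{proof}
Let $\epsilon_1\triangleq\min\{1,1/(16L')\}$. When $|e_t|_P>\epsilon_1$, run the controller of Theorem \ref{th:upper} designed for accuracy $\epsilon_1$, with its net $\Xi$ and radius $h_0\le\epsilon_1$. Call these steps \emph{coarse}. Take $c\le\min\{h_0,1/(16\sqrt{2\kappa})\}$.

At the other steps, called \emph{fine}, that controller is interrupted. We use a parameter $\vartheta=(\phi,(G_p)_{p\in\Xi})$ in the Hilbert space $\calK_N\oplus(\RR^{m\times n})^\Xi$, initially zero. Define
\[
E_t\vartheta\triangleq\phi(x_t^r)+G_{p_t}e_t,\qquad\text{so that }\|E_t\|^2\le2 .
\]
Let $\hat f_t$ be the projection of $E_t\vartheta_t$ onto the ball of radius $L+1$, and put
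\[
\pi_t\triangleq f(x_t)+\gamma_t-E_t\vartheta_t,\qquad\rho_t\triangleq\tfrac12\big(|e_t|+\epsilon/\sqrt{2\kappa}\big).
\]
Then $|w_t|\le\min\{|\pi_t|,D\}$. If $|\pi_t|>\rho_t$, make the \emph{correction} $\vartheta_{t+1}=\vartheta_t+\frac12E_t^*\pi_t$. Otherwise leave $\vartheta$ unchanged.

Let $\vartheta^*\triangleq(f_N,(Df(p))_{p\in\Xi})$, so that $\|\vartheta^*\|^2\le\|f_N\|_{\calK_N}^2+|\Xi|\,\|S\|_F^2$. At a fine step the residual $\nu_t\triangleq f(x_t)+\gamma_t-E_t\vartheta^*$ satisfies
\[
|\nu_t|\le L'(|e_t|+h_0)|e_t|+2c\epsilon\le\rho_t/4 .
\]
Since $E_t(\vartheta^*-\vartheta_t)=\pi_t-\nu_t$, a correction lowers $\|\vartheta^*-\vartheta\|^2$ by at least
\[
\ip{\pi_t-\nu_t}{\pi_t}-\tfrac12|\pi_t|^2\ge\tfrac14|\pi_t|^2\ge\epsilon^2/(32\kappa).
\]
The number $J_1$ of corrections is therefore at most $32\kappa\|\vartheta^*\|^2/\epsilon^2$.

At a fine step without a correction, $|w_t|\le\rho_t$, and \eqref{eq:energy} gives
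\[
|e_{t+1}|_P^2\le\Big(1-\frac1{2\kappa}\Big)|e_t|_P^2+\frac1{2\kappa}\cdot\frac{\epsilon^2}2 .
\]
So the next step is again fine. A run of such steps contains at most $C\log(2/\epsilon)$ times with $|e_t|>\epsilon$, and it can end only with a correction. Hence there are at most $J_1+1$ such runs, at most $J_1+1$ interruptions, and at most $J_1+1$ runs of coarse steps.

Every coarse step except the last of its run is an update. By \eqref{eq:U} at accuracy $\epsilon_1$, there are at most $C^{d+1}+C(J_1+1)$ coarse steps. Adding the counts proves the bound. The number of stored centers is at most $N_1\le C^{d+1}$ by Step 1 of the previous proof.
\end{proof}

\begin{remark}
The hypothesis on $f_N$ involves only the trace $f|_\calM$. Under the kernel and trace regularity assumptions of \cite[Section 4]{wang}, it holds with $N\sim\epsilon^{-\ell/\bar s}$ quasiuniform centers. That count therefore remains valid for $f\notin\calK_\calM$, at the price of $C^{d+1}$ extra centers. These are consulted at only finitely many steps.
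\end{remark}

\section{A Lower Bound for All Controllers}
The next lemma says that, over a long window, the plant passes the volume of a random input on to the state with almost no loss. Its constants do not depend on $n$ or $m$. The proof is in the appendix.

\begin{lemma}\label{lem:det}
For $\eta>0$ and $\Lambda\ge1$ there is $W_0=W_0(\eta,\Lambda,\kappa)$ such that the following holds for $W\ge W_0$. Let $\omega=(\omega_0,\dots,\omega_{W-1})\in\UU^W$ be random with covariance $\Sigma/m$, where
\[
\tr\Sigma\le\Lambda mW,\qquad\log\det\Sigma\ge-\Lambda mW .
\]
Let $x_{t+1}=A_cx_t+B\omega_t$ with $x_0$ deterministic. Define the $W\times W$ matrix $\Gamma$ by $\Gamma_{st}\triangleq\EE\ip{x_s-\EE x_s}{x_t-\EE x_t}$ for $1\le s,t\le W$. Then
\[
\log\det\Gamma\ge\frac1m\log\det\Sigma-\eta W .
\]
\end{lemma}

\begin{theorem}\label{th:lower}
Fix $\kappa\ge1$, $L\ge\bar L>1$, $\rho\ge0$ and $\delta\in(0,1]$. There are positive constants $c,m_0,W,C_2,C_3,\dots$, depending only on these numbers, with the following property. Take any plant satisfying \eqref{eq:normal} with $m\ge m_0$, and any $S$ with
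\[
L_1\le L,\qquad(L_1\cdots L_m)^{1/m}\ge\bar L .
\]
Take any reference with $|x_t^r|\le\rho$, any controller, and any set $Z$ of at most $T\triangleq\lfloor e^{cm}\rfloor$ points of norm at most $\rho$. Then there are $f=Sg\in\calC_S$ and a disturbance with $|\gamma_t|\le\delta$ such that:
\begin{enumerate}
\item starting from $e_0=0$, any $W+1$ consecutive times in $[0,T]$ include one with $|e_t|>1/2$;
\item $g$ is smooth and compactly supported, and $\sup\|D^jg\|\le C_j$ for all $j\ge2$;
\item $g$ vanishes within distance $c$ of $Z\cup\{x_0^r,\dots,x_T^r\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build $g$ while the loop runs. Whenever the state has a component in a new direction, we add a ridge function that turns this component into a fresh random input and leaves all earlier observations unchanged.

\emph{Step 1: constants.} Let
\[
\eta\triangleq\tfrac17\min\{1,\log\bar L\},\quad\lambda\triangleq e^{-\eta},\quad a\triangleq\delta/L,\quad b\triangleq(1-\lambda)a/3 .
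\]
Choose a smooth $\varphi:\RR\to[0,\infty)$ that vanishes on $(-\infty,2b]$, with $0\le\varphi'\le\lambda^2$ everywhere and $\varphi'=\lambda^2$ on $[3b,\infty)$. Then $\varphi(s)\ge\lambda^3s$ for $s\ge a$.

Choose $R\ge\rho+2$ and a smooth radial cutoff $\chi:\XX\to[0,1]$ that equals $1$ for $|x|\le\rho+1$, vanishes for $|x|\ge R$, and has $|\nabla\chi|\le1-\lambda$. Let $\sat(v)\triangleq\psi(|v|)v/|v|$ on $\UU$. Here $\psi\le1$ is smooth, concave and nondecreasing, equals $s$ on $[0,1/2]$, and is constant on $[2,\infty)$. The map $\sat$ is $1$-Lipschitz, is bounded by $1$, and is the identity for $|v|\le1/2$. The profiles are fixed, so the derivatives of $\chi$ and $\sat$ have dimension-free bounds. Finally, put
\[
\zeta\triangleq2b^2\eta/R^2,\qquad\xi\triangleq\min\{ab,a^2\zeta\}.
\]

\emph{Step 2: a random trajectory.} Let $v_0,\dots,v_T$ be independent and uniform in the unit ball of $\UU$, and let $x_0=x_0^r$. Suppose $x_0,\dots,x_t$ are defined, with $t\le T$. Call a time $s$ \emph{close} if $|e_s|\le1/2$. Define the dictionary
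\[
\calD_t\triangleq Z\cup\{x_0^r,\dots,x_T^r\}\cup\{x_s\mid s<t,\ |x_s|\le R\}\cup\{y_s\mid s<t\text{ close}\}.
\]
If $t$ is close, let $y_t$ be the Euclidean projection of $x_t$ onto the polyhedron
\[
\{y\mid|\ip{y}{z}|\le\xi\text{ for all }z\in\calD_t\}.
\]
The polyhedron contains $0$, so $|y_t|$ and $|x_t-y_t|$ are at most $|x_t|\le R$. Thus $\calD_t$ has at most $7T$ elements, each of norm at most $R$. The optimality conditions for the projection give coefficients $c_z$ with
\begin{equation}\label{eq:kkt}
x_t-y_t=\sum_{z\in\calD_t}c_zz,\qquad\xi\sum_{z}|c_z|=\ip{x_t-y_t}{y_t}\in[0,R^2].
\end{equation}

Call $t$ \emph{active} if it is close and $|y_t|\ge a$. For active $t$, set $n_t\triangleq y_t/|y_t|$ and $a_t\triangleq\varphi(\ip{x_t}{n_t})$. By \eqref{eq:kkt}, $\ip{x_t}{n_t}\ge|y_t|$. For all other $t$, set $a_t\triangleq a$. Then
\begin{equation}\label{eq:amp}
\lambda^3a\le a_t\le R\quad\text{for all }t,\qquad a_t\ge\lambda^3|y_t|\quad\text{for close }t .
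\end{equation}
Let $G_t(x)\triangleq\sum_{s<t,\ s\text{ active}}\varphi(\ip{x}{n_s})v_s$. With $u_t$ chosen by the controller, define
\begin{equation}\label{eq:process}
x_{t+1}\triangleq Ax_t+B\big(u_t+\chi(x_t)S\sat(G_t(x_t))+a_tSv_t\big).
\end{equation}

\emph{Step 3: this is a trajectory of an admissible system.} Suppose that
\begin{equation}\label{eq:orth}
|\ip{v_s}{v_t}|\le\zeta\quad\text{for all }s\ne t .
\end{equation}
For active $t$ and $z\in\calD_t$ we have $|\ip{z}{n_t}|\le\xi/a\le b$. So the ridge function added at time $t$ vanishes within distance $b$ of $\calD_t$. Also $|\ip{n_s}{n_t}|\le\xi/a^2\le\zeta$ for distinct active $s,t$.

Let $|x|\le R$, and suppose that $\ip{x}{n_t}>2b$ for exactly $j$ active times. Summing over them gives $2bj\le R(j+j^2\zeta)^{1/2}$. Hence $j\le R^2/(2b^2)$ and $j\zeta\le\eta$. The Gram matrices of the corresponding $n_t$ and $v_t$ therefore have norm at most $1+\eta\le1/\lambda$. It follows that $\|DG_t(x)\|\le\lambda$ for every $t$. Only $j$ terms contribute at $x$, so the higher derivatives have dimension-free bounds too.

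Define $g\triangleq\chi\cdot\sat\circ\,G_{T+1}$. Then $|g|\le1$ and $\Lip g\le\lambda+(1-\lambda)=1$. Claims (2) and (3) hold, provided $c\le b$. Let $\gamma_t\triangleq aSv_t$ at the inactive times $t\le T$, and $\gamma_t\triangleq0$ at all others.

If $|x_t|\le R$, the later ridge functions vanish at $x_t$. So $G_{T+1}(x_t)$ equals $G_t(x_t)+a_tv_t$ if $t$ is active, and $G_t(x_t)$ if not. If $|x_t|>R$, then $\chi(x_t)=0$. This shows that \eqref{eq:process} agrees with \eqref{eq:plant} at inactive times. At an active time $\chi(x_t)=1$, and both $G_t$ and $G_{T+1}$ vanish at $x_t^r$. Their values at $x_t$ thus have norm at most $1/2$, where $\sat$ is the identity. The two equations again agree.

\emph{Step 4: covering the event that a window is close.} Put
\[
\Lambda\triangleq\max\{\kappa R^2,\ 2+2\log(1/(\lambda^4a))\},
\]
and fix an integer $W\ge W_0(\eta,\Lambda,\kappa)$ with
\begin{equation}\label{eq:W}
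\eta W>1+\log\big(R/(\lambda^4a)\big).
\end{equation}
Fix $t_0\le T-W$ and condition on $v_s$ for $s<t_0$. Relabel time so that $t_0=0$. Then $x_0$ and $\calD_1$ are deterministic. Let $E$ be the event that $0,\dots,W$ are all close.

On $E$, apply \eqref{eq:kkt} repeatedly to eliminate $y_1,\dots,y_{t-1}$. For $1\le t\le W$ this gives
\[
y_t=\sum_{s=1}^tQ_{ts}x_s-o_t,\qquad Q_{tt}=1,\quad|Q_{ts}|\le\Lambda_1,\quad o_t\in\Lambda_1\operatorname{conv}(\pm\calD_1),
\]
where $\Lambda_1\triangleq(1+R^2/\xi)^W$. Round the entries $Q_{ts}$ with $s<t$ to a fixed grid, and replace each $o_t$ by an average as in (F3). The mesh and the number of terms can be chosen, independently of $n,m,T$, so that the right side changes by at most $\eta a$. Round each $a_t$ down to an integer power $\bar a_t\in[\lambda^4a,R]$ of $\lambda$. By \eqref{eq:amp},
\[
|y_t|+\eta a\le\lambda^{-4}a_t\le\lambda^{-5}\bar a_t .
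\]

Consequently $E$ is covered by at most $(14T)^{\Lambda_2}$ events, with $\Lambda_2$ independent of $n,m,T$. Each is the subset $E'$ of $E$ on which
\begin{equation}\label{eq:cell}
a_t\ge\bar a_t\quad(0\le t<W),\qquad\Big|\sum_{s=1}^tQ_{ts}x_s-o_t\Big|\le\lambda^{-5}\bar a_t\quad(1\le t\le W),
\end{equation}
for deterministic $\bar a_t\in[\lambda^4a,R]$, vectors $o_t$, and a unit lower triangular matrix $Q$.

\emph{Step 5: each $E'$ has probability at most $e^{-m}$.} Suppose not. Write \eqref{eq:process} as $x_{t+1}=A_cx_t+B\omega_t$. The vectors $\omega_0,\dots,\omega_{t-1}$ determine $v_0,\dots,v_{t-1}$. Given them, $\omega_t$ is uniform on an ellipsoid of volume $\upsilon_ma_t^m\det S$, where $\upsilon_m$ is the volume of the unit ball. Conditional on $E'$, the density of $\omega=(\omega_0,\dots,\omega_{W-1})$ is therefore at most
\[
e^m\prod_{t=0}^{W-1}(\upsilon_m\bar L^m\bar a_t^m)^{-1}.
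\]
Let $\Sigma/m$ be its conditional covariance. By Stirling's formula, $\upsilon_m^{2/m}\ge e^{-\eta}\,2\pi e/m$ for large $m$. Since $\log\bar L\ge7\eta$, fact (F4) yields
\[
\frac1m\log\det\Sigma\ge-2+13\eta W+2\sum_{t=0}^{W-1}\log\bar a_t\ge-\Lambda W .
\]
On $E'$ we have $|\omega_t|=|B^TPx_{t+1}|\le\sqrt\kappa R$, so $\tr\Sigma\le\Lambda mW$. Lemma \ref{lem:det}, applied to the conditional law, gives
\[
\log\det\Gamma\ge-2+12\eta W+2\sum_{t=0}^{W-1}\log\bar a_t .
\]

On the other hand, the $t$th diagonal entry of $Q\Gamma Q^T$ is the total variance of $\sum_sQ_{ts}x_s$. By \eqref{eq:cell} it is at most $\lambda^{-10}\bar a_t^2$. As $\det Q=1$, Hadamard's inequality gives
\[
\log\det\Gamma\le10\eta W+2\sum_{t=1}^W\log\bar a_t .
\]
The two bounds imply $\eta W\le1+\log(\bar a_W/\bar a_0)$, which contradicts \eqref{eq:W}.

\emph{Step 6: conclusion.} By Steps 4 and 5 and (F2), the probability that some window of $W+1$ times is entirely close, or that \eqref{eq:orth} fails, is at most
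\[
(T+1)(14T)^{\Lambda_2}e^{-m}+(T+1)^2e^{-m\zeta^2/2}.
\]
This is less than one if $c$ is small and $m_0$ is large. Any remaining outcome proves the theorem.
\end{proof}

\begin{remark}
If $\calN(\calM,c/2)\le T$, take $Z$ to be a $c/2$-net of $\calM$. The hard uncertainty then vanishes near $\calM$, so exact prior knowledge of $f$ near the maneuver set does not help. The linear controller with $\hat f_t=0$ keeps $|e_t|\le\sqrt\kappa(L+1)$. Thus, for exponentially many steps, no controller improves the worst-case peak error by more than a constant factor over ignoring the uncertainty.
\end{remark}

We now combine the bounds. In both corollaries, $\calM$ lies in the ball of radius $\rho$, $\epsilon\le1/2$, and $\delta>0$ is as small as Theorem \ref{th:upper} requires. The constants depend only on $\kappa,\rho,\epsilon,\delta$, the stated bounds on the gains, and a bound on $N_0$.

\begin{corollary}\label{cor:iso}
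Let all loop gains equal $L_*>0$. If $L_*<1$, then $\comp(\epsilon,\delta)\le C$. If $L_*>1$ and $m\ge m_0$, then
\[
e^{cm}\le\comp(\epsilon,\delta)\le e^{Cm}
\]
for every plant satisfying \eqref{eq:normal}, whatever its state dimension.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:upper} with $d=0$ or $d=m$. Theorem \ref{th:lower} gives at least $\lfloor(T+1)/(W+1)\rfloor$ times with $|e_t|>1/2$.
\end{proof}

\begin{corollary}\label{cor:aniso}
Let $0<\theta<1<\bar L\le L$ and $L_1\le L$, and write $d(s)\triangleq\#\{i\mid L_i>s\}$. Put $d_*\triangleq d(\bar L)$ for a fleet, and $d_*\triangleq d(\bar L\sqrt\kappa)$ for any other plant. Then
\[
\comp(\epsilon,\delta)\le e^{C(d(\theta)+1)},\qquad\text{and}\qquad\comp(\epsilon,\delta)\ge e^{cd_*}\ \text{ if } d_*\ge m_0 .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{th:upper}. For the lower bound, take $d=d_*$ and identify $v^+$ with a vector in $\RR^d$. For a fleet, let $F$ project onto the states of the first $d$ members, let $(A',B')$ be the corresponding blocks of $(A_c,B)$, and let $\beta=1$. Otherwise let $\beta=\kappa^{-1/2}$, $Fx=\beta(B^TPx)^+$, and $(A',B')=(0,I_d)$. In both cases $\|F\|\le1$, the pair $(A',B')$ satisfies \eqref{eq:normal}, and
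\[
F(A_cx+B\omega)=A'Fx+\beta B'\omega^+ .
\]
Take $g(x)=(g'(Fx),0)$ and $\gamma_t=(\gamma'_t/\beta,0)$. Then $x'_t=Fx_t$ obeys \eqref{eq:plant} for the plant $(A',B')$, with loop gains $\beta L_1,\dots,\beta L_d>\bar L$, disturbance $\gamma'_t$, and input $\beta(u_t-Kx_t)^+$. Since $B'$ is injective and $x_0=x_0^r$, the history of $x'$ determines that of $x$. So this input is a controller for the smaller plant. Apply Theorem \ref{th:lower} to it with disturbance level $\beta\delta$, and use $|e_t|\ge|Fe_t|$.
\end{proof}

\section{Conclusions and Future Work}
For the model \eqref{eq:plant} with fixed $\kappa$, the three dimensions of the problem have different roles. The state dimension does not enter the number of failed steps. For smooth uncertainty, the dimension of the maneuver manifold governs how many centers suffice as $\epsilon\to0$, as proposed in \cite{wang}. The input directions that violate the small-gain condition govern the cost of reaching the manifold, and this cost can be exponential for every controller.

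Several questions remain. We have not treated the critical gain $L_*=1$, randomized controllers, or continuous-time plants with delay. The lower bound uses a disturbance $\delta>0$, and its constants deteriorate as $\delta\to0$. We also do not know whether the factor $\sqrt\kappa$ in Corollary \ref{cor:aniso} can be removed for general plants, where weak inputs may help to cancel the effect of strong ones.

\section{Appendix: the Determinant Inequality}
\begin{proof}[Proof of Lemma \ref{lem:det}]
The matrix $\Gamma$ does not depend on $x_0$, so take $x_0=0$. Then $x_t=x_t(\omega)$ is linear in $\omega$. Let $(\mu_i,c_i)_{i\le W}$ and $(\sigma_k,z_k)_{k\le mW}$ be orthonormal eigenpairs of $\Gamma$ and $\Sigma$. Define
\[
p_{ik}\triangleq\frac1m\Big|\sum_{t=1}^Wc_{i,t}\,x_t(z_k)\Big|^2,\qquad q_{ik}\triangleq\frac1m\Big|\sum_{t=1}^Wc_{i,t}\,z_{k,t-1}\Big|^2 .
\]
Then $\mu_i=\sum_kp_{ik}\sigma_k$. We need three properties of these weights.

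(a) \emph{Rows.} Summing over the orthonormal basis $(z_k)$ gives
\[
m\sum_kp_{ik}=\sum_{s=0}^{W-1}\Big\|\sum_{t>s}c_{i,t}A_c^{t-1-s}B\Big\|_F^2\le\sum_{t,t'}c_{i,t}c_{i,t'}\tr\big(B^TPA_c^{|t-t'|}B\big)=m .
\]
For the inequality we extended the sum to all integers $s<W$ and used $P=\sum_j(A_c^T)^jA_c^j$. For the last equality we used $B^TPA_c=0$. So $\sum_kp_{ik}\le1$.

(b) \emph{Columns.} Summing \eqref{eq:energy} over time gives $\sum_ip_{ik}=1/m-\Delta_k$, where
\[
\Delta_k\triangleq\big(|x_W(z_k)|_P^2-|x_W(z_k)|^2\big)/m\in[0,1/m].
\]
Moreover,
\[
\sum_k\Delta_k\le\frac1m\sum_{j\ge0}\|P^{1/2}A_c^jB\|_F^2\le\sum_{j\ge0}(1-1/\kappa)^j=\kappa .
\]

(c) \emph{Domination.} Since $B^TPx_t(\omega)=\omega_{t-1}$ and $\|B^TP\|^2\le\kappa$, we have $p_{ik}\ge q_{ik}/\kappa$. By orthonormality, $\sum_kq_{ik}=1$ and $\sum_iq_{ik}=1/m$. In particular $\mu_i>0$.

Let $\beta\in(0,1)$. We treat large and small eigenvalues separately through the identity
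\begin{equation}\label{eq:split}
\log s=\log\beta+\log(1+s/\beta)-\log(1+\beta/s).
\end{equation}
The function $\log(1+s/\beta)$ is concave and vanishes at $0$. By (a) and (b),
\[
\sum_i\log(1+\mu_i/\beta)\ge\sum_k(1/m-\Delta_k)\log(1+\sigma_k/\beta).
\]
We have $\sum_k\Delta_k\sigma_k\le\Lambda W$. The inequality $\log(1+s)\le\log(1+s_0)+s/(1+s_0)$ with $s_0=\Lambda W/\beta$ then gives
\[
\sum_k\Delta_k\log(1+\sigma_k/\beta)\le\kappa\log(1+\Lambda W/\beta)+1 .
\]
The function $\log(1+\beta/s)$ is convex and decreasing. By (c),
\[
\sum_i\log(1+\beta/\mu_i)\le\frac1m\sum_k\log(1+\kappa\beta/\sigma_k).
\]
Applying \eqref{eq:split} to both spectra, we obtain
\[
\frac1m\log\det\Sigma-\log\det\Gamma\le\kappa\log\Big(1+\frac{\Lambda W}\beta\Big)+1+\frac1m\sum_k\log\frac{\sigma_k+\kappa\beta}{\sigma_k+\beta}.
\]

Each term of the last sum is at most $\log\kappa$, and at most $\kappa\sqrt\beta$ when $\sigma_k\ge\sqrt\beta$. The hypotheses on $\Sigma$ give $\sum_k\max\{\log(1/\sigma_k),0\}\le2\Lambda mW$. So at most $4\Lambda mW/\log(1/\beta)$ eigenvalues lie below $\sqrt\beta$. The last sum, divided by $m$, is therefore at most
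\[
W\Big(\kappa\sqrt\beta+\frac{4\Lambda\log\kappa}{\log(1/\beta)}\Big).
\]
Choose $\beta$ so that this is at most $\eta W/2$. Then choose $W_0$ so that $\kappa\log(1+\Lambda W/\beta)+1\le\eta W/2$ for all $W\ge W_0$.
\end{proof}

\end{document}
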